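# Arbitrage-free Model Pricing against Adaptive Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model marketplace can offer a trained machine learning (ML) model at many quality levels by perturbing it with Gaussian noise. Chen, Koutris and Kumar proved that prices in such a market are arbitrage-free exactly when they are monotone and subadditive in the inverse variance. Their theorem concerns a buyer who fixes all purchases in advance and combines them without bias. We remove both restrictions and obtain exact characterizations for arbitrary buyers, under a broad class of convex losses. For the square loss in dimension $d\ge3$, no buyer can lower her expected payment without risk if and only if the price is monotone, *strictly* subadditive, and *convex in the error*. For $d\le2$, the same holds with ordinary subadditivity. In particular, a price proportional to the inverse variance is safe if and only if $d\le 2$. We also characterize the prices that resist sure savings, show that the original criterion extends to adaptive unbiased buyers, and determine the largest discount that a buyer can guarantee. Finally, we construct safe prices that earn nearly $2/3$ of the best revenue available from safe prices.

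## 1 Introduction

The owner of a dataset can sell models trained on it instead of the data itself. In the *model-based pricing* (MBP) framework of Chen, Koutris and Kumar [5], a broker computes the optimal model $\theta\in\mathbb R^d$ once and sells noisy copies of it. A copy with *precision* (inverse variance) $x$ costs $p(x)$. Since noise can be averaged away, the broker must ensure that cheap copies cannot replace an expensive one. The main theorem of [5] (Theorem 5 there) says that, for the square loss, this holds if and only if $p$ is monotone and subadditive.

***Adaptive Buyers.*** The buyer in that theorem chooses a fixed list of versions and must output an unbiased estimate of $\theta$. A broker can enforce neither restriction. A buyer can toss coins, inspect one copy before ordering the next, and use any estimator. We ask which prices prevent such a buyer from obtaining the advertised error, whatever the dataset is, for less than the advertised price.

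***Desiderata and Challenges.*** We want necessary and sufficient conditions that can be checked on $p$ alone. The proof in [5] uses the Cramér–Rao bound to show that the error of version $x$ requires total precision at least $x$. For general buyers, this statement is false. When $d\ge3$, a buyer can always purchase strictly less precision and still have exactly the same expected error on every dataset (Example 2). We must therefore determine when this statistical gain can be turned into money.

***Our Solution.*** We distinguish *sure arbitrage*, where the buyer always pays less, from *expected arbitrage*, where she pays less on average. Table 1 gives the answers for the square loss.

| Arbitrage to be excluded | $d\le2$ | $d\ge3$ |
|---|---|---|
| Fixed purchases, unbiased [5] | subadditive | subadditive |
| Adaptive, unbiased, sure (Theorem 3) | subadditive | subadditive |
| Any buyer, sure (Theorem 4) | subadditive | subadditive with slack |
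| Any buyer, expected (Theorem 4) | subadditive, convex in the error | strictly subadditive, convex in the error |

Table 1: Necessary and sufficient conditions on a nonzero price. Monotonicity is required in every entry. Slack is defined in Section 3.3.

Convexity is needed because a buyer can randomize between versions. Strictness is needed because a buyer who can split an order at no charge can use the first part to economize on the second. The harder direction is that these attacks account for all arbitrage.

***Summary of Contributions.***

- We characterize freedom from sure and from expected arbitrage for unrestricted buyers. The result covers every power $\|\cdot\|^q$, $q\ge1$, of a nonzero seminorm, and many other convex losses (Theorem 4).
- We extend the criterion of [5] to adaptive unbiased buyers under any strictly convex error. This contains Theorem 5 of [5] (Theorem 3).
- We compute the lowest expected payment that a buyer can guarantee against a monotone subadditive price. For the square loss, the discount can approach $50\%$ but cannot exceed it (Theorem 7 and Corollary 7.1).
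- We convert the output of the revenue algorithm of [5] into prices free of expected arbitrage, with approximation ratio arbitrarily close to $2/3$ (Theorem 9).

***Outline.*** Section 2 reviews earlier work, and Section 3 defines the market. Section 4 states the characterizations, Section 5 treats revenue, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related Work

***Pricing Queries and Models.*** Arbitrage-freeness was developed for database queries [6, 8], and extended to noisy linear queries by Li et al. [10]. The criterion of [5] is used in later model markets [11]. The closest recent work is by Wu et al. [16]. They study Bayesian buyers with a common prior, and show that the query and model criteria are both instances of Blackwell dominance. Their buyer selects a bundle before seeing any signal. Ours has no prior and purchases sequentially. Adaptive purchases evaluated by expected payment also appear in buy-many mechanisms for lotteries over ordinary goods [4]. We know of no earlier characterization of model prices against adaptive buyers.

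***Sequential Estimation.*** Our tools come from statistical decision theory. Wolfowitz [15] and Blyth [1] studied minimax sequential estimation of a normal mean. We borrow the use of increasingly flat priors, of weighted sums of error and sampling cost, and of randomized sample sizes from this line of work. The threshold between two and three dimensions is Stein's [7, 14]. Brown [2] and Brown and Fox [3] extended it to general losses.

Natarajan and Strawderman [12] showed that, under quadratic loss, a two-stage James–Stein procedure can beat a fixed sample in both risk and sample size. That is the idea of Lemma 5(b). Lemmas 5 and 6 are thus variants of classical results, which we prove in the forms we need. Our contribution is to determine exactly which price functions admit an improvement, when each batch has an arbitrary nonlinear cost. In particular, strict subadditivity and convexity together remove all savings in every dimension, even though the error itself can still be improved.

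***Adaptive Gaussian Mechanisms.*** Smith and Thakurta [13] showed that adaptively chosen Gaussian mechanisms under a fixed privacy budget can be simulated from a single one. The proof of Theorem 3 combines a similar observation with the Rao–Blackwell and Lehmann–Scheffé arguments [9].

## 3 Pricing Framework with Adaptive Buyers

### 3.1 Market Setup and Agents

***Seller and Broker.*** The seller's dataset determines an optimal model $\theta$. As far as the buyer knows, $\theta$ may be any point of $\mathbb R^d$. A purchase of version $x>0$ returns a fresh sample from $\mathcal N(\theta,\Sigma/x)$, where $\Sigma$ is known and positive definite. The broker posts a Borel pricing function $p:(0,\infty)\to[0,\infty)$, which stays fixed as $\theta$ varies. We exclude the trivial case $p\equiv0$.

***Error Functions.*** Except in Definition 4 and Theorem 3, the error of a model $h$ is $\ell(h-\theta)$ for a regular loss $\ell$.

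**Definition 1.** *Let $\ell:\mathbb R^d\to[0,\infty)$ be convex, even, of polynomial growth and not identically zero, with $\ell(0)=0$. Its* rank *$k$ is the codimension of the subspace*
$$L=\{v:\ell(tv)=0\text{ for all }t\in\mathbb R\}.$$
*We call $\ell$* regular *if $k\neq2$, or if $k=2$ and $\ell$ is positively homogeneous of some degree $q$.*

Examples include $\|u\|^q$ for any nonzero seminorm and $q\ge1$. The excess training error of least squares regression, $u^TAu$, is regular and has the rank of $A$.

The advertised error of version $x$ is
$$r(x)=\mathbb E\,\ell(\Sigma^{1/2}Z/\sqrt x),$$
where $Z$ always denotes a standard Gaussian vector. The function $\sigma\mapsto\mathbb E\,\ell(\sigma\Sigma^{1/2}Z)$ is finite, even and convex, and vanishes only at $0$. Hence $r$ is a continuous decreasing bijection of $(0,\infty)$, and is Lipschitz on $[t,\infty)$ for each $t>0$.

By the *square loss* we mean the setting of [5]: $\Sigma=I/d$ and $\ell(u)=|u|^2$. Then $k=d$ and $r(x)=1/x$.

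### 3.2 Agent Interaction Model

A *strategy* first draws a private random seed. Based on the seed and the copies received so far, it either orders another version or stops and outputs a model $h$. All rules are measurable, and the strategy stops almost surely for every $\theta$. If it buys versions $x_1,\dots,x_N$, its payment, total precision and expected error are
$$C=\sum_{i=1}^Np(x_i),\qquad T=\sum_{i=1}^Nx_i,\qquad R(\theta)=\mathbb E_\theta\,\ell(h-\theta).$$
The strategy *matches* version $x_0$ if $R(\theta)\le r(x_0)$ for all $\theta$.

The next two examples use the square loss. Both prices are arbitrage-free in the sense of [5].

**Example 1.** *Let $p(x)=\min\{x,1\}$. Buy version $1/2$ with probability $1/3$, and version $2$ otherwise. The expected error is $1=r(1)$, and the expected payment is $5/6<p(1)$.*

**Example 2.** *Let $p(x)=x$, $d\ge3$ and $c=1-2/d$. Buy version $1$ and receive $Y_1$. By the James–Stein identity [7], the model $g=(1-c/|Y_1|^2)Y_1$ has expected error $1-c^2\,\mathbb E_\theta|Y_1|^{-2}$. Now buy version*
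$$y=\left(1+c^2/|Y_1|^2\right)^{-1},$$
*receive $Y_2$, and output $(g+Y_2)/2$. Since $Y_2-\theta$ has mean zero given $Y_1$,*
$$R(\theta)=\tfrac14\left(1-c^2\,\mathbb E_\theta|Y_1|^{-2}+1+c^2\,\mathbb E_\theta|Y_1|^{-2}\right)=r(2)\quad\text{for all }\theta.$$
*The payment $1+y$ is almost surely below $p(2)$. As $d\to\infty$ with $|\theta|$ fixed, the saving tends in probability to $1/(2+|\theta|^2)$. At $\theta=0$, this is a quarter of the price.*

### 3.3 Pricing Function Desiderata

**Definition 2** (Sure arbitrage). *A* sure arbitrage *is a strategy that matches some version $x_0$ and has $C<p(x_0)$ almost surely for every $\theta$.*

**Definition 3** (Expected arbitrage). *An* expected arbitrage *is a strategy that matches some version $x_0$ and has $\mathbb E_\theta C\le p(x_0)$ for every $\theta$, with strict inequality for at least one $\theta$.*

Every sure arbitrage is an expected arbitrage. For unbiased buyers, we can compare errors on a single dataset and drop the assumption that the error depends only on $h-\theta$.

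**Definition 4** (Unbiased arbitrage). *Fix $\theta_0$ and an error function $\epsilon:\mathbb R^d\to[0,\infty)$ with finite Gaussian expectations. An* unbiased arbitrage *is a strategy with $\mathbb E_\theta h=\theta$ for all $\theta$ such that, for some $x_0$,*
$$\mathbb P_{\theta_0}\big(C<p(x_0)\big)=1,\qquad \mathbb E_{\theta_0}\epsilon(h)\le\mathbb E\,\epsilon(\theta_0+\Sigma^{1/2}Z/\sqrt{x_0}).$$

The notion in [5] is the case of a fixed list of purchases. We read its unbiasedness condition as an identity in $\theta$, which is how the Cramér–Rao argument uses it.

**Definition 5.** *A pricing function $p$ is*

- monotone *if it is nondecreasing;*
- subadditive *if $p(x+y)\le p(x)+p(y)$ for all $x,y>0$, and* strictly subadditive *if this inequality is always strict;*
- subadditive with slack *if for all $x,y>0$ there is $y'\in(0,y)$ with $p(x+y)\le p(x)+p(y')$;*
- error-convex *if the price–error curve $P=p\circ r^{-1}$ is convex on $(0,\infty)$.*

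For monotone $p$, slack implies subadditivity. For continuous, strictly increasing $p$, it is equivalent to strict subadditivity. A monotone subadditive $p\not\equiv0$ is positive everywhere, since $p(y)\le\lceil y/x\rceil p(x)$.

**Lemma 1.** *If $p$ is not monotone or not subadditive, it admits all three kinds of arbitrage. If $p$ is not error-convex, it admits expected arbitrage.*

*Proof.* If $x>x_0$ and $p(x)<p(x_0)$, buy $x$ and add independent Gaussian noise. If $x_0=x+y$ and $p(x)+p(y)<p(x_0)$, buy $x$ and $y$ and take the precision-weighted mean, as in [5]. Each procedure reproduces the distribution of version $x_0$ at a lower price. If $P$ is not convex, some lottery between two versions has mean error $e$ and mean price below $P(e)$. □

## 4 Arbitrage for the Gaussian Mechanism

### 4.1 What a Strategy Learns

A linear change of coordinates makes $\Sigma=I$. We may further assume $d=k$ when the loss is regular. Indeed, convexity makes $\ell$ invariant under translations in $L$. Once the $L$-component of $\theta$ is fixed, the $L$-components of all purchases can be simulated from the seed. Fixing it at a parameter where a saving occurs turns an arbitrage in $\mathbb R^d$ into one in $L^\perp$. Conversely, a buyer can ignore the $L$-components.

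On $L^\perp$ we have $\ell(u)\to\infty$ as $|u|\to\infty$, because an unbounded sublevel set would contain a line on which $\ell$ vanishes. In particular, a matching strategy has $N\ge1$ almost surely. Otherwise, with positive probability its output would be determined by the seed alone, and $R$ would be unbounded by Fatou's lemma.

Let $\varphi_t$ be the density of $\mathcal N(0,I/t)$. A *transcript* $\omega$ consists of the seed and the received copies $Y_1,\dots,Y_N$. Write $M=\sum_ix_iY_i/T$. Let $\mathbb E^\tau$ denote expectation when $\theta$ is drawn from $\mathcal N(0,I/\tau)$.

**Lemma 2.** *For every strategy with $N\ge1$, there is a $\sigma$-finite measure $\mu$ on transcripts such that*
$$\mathbb P_\theta(d\omega)=\varphi_T(\theta-M)\,\mu(d\omega)\quad\text{for all }\theta.\tag{1}$$
*The laws $\mathbb P_\theta$ have the same null sets and are continuous in total variation. For every regular loss and $\tau>0$,*
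$$\mathbb E^\tau R(\theta)\ge\mathbb E^\tau r(T+\tau).\tag{2}$$

*Proof.* Take the law of the seed times Lebesgue measure on finite sequences, restricted to the transcripts at whose end the strategy first stops. With respect to this measure, $\mathbb P_\theta$ has density $\prod_i\varphi_{x_i}(Y_i-\theta)$. The identity
$$\sum_ix_i|Y_i-\theta|^2=\sum_ix_i|Y_i-M|^2+T|M-\theta|^2$$
gives (1). The densities in (1) are positive and continuous in $\theta$, so the null sets agree and Scheffé's lemma gives continuity.

Under the Gaussian prior, the posterior is Gaussian with covariance $I/(T+\tau)$. Since $\ell$ is even and convex, the posterior mean minimizes the posterior loss. The minimum is $r(T+\tau)$. □

To *pad a strategy to $t$* means to append a free purchase of precision $t-T$ whenever $T<t$. Padding leaves $h$ and $C$ unchanged, and makes the total precision $\max\{T,t\}$.

### 4.2 The Characterizations

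Adaptivity alone does not defeat the criterion of [5].

**Theorem 3.** *For every $\theta_0$ and every strictly convex $\epsilon$ as in Definition 4, $p$ is free of unbiased arbitrage if and only if it is monotone and subadditive.*

Our main result places no restriction on the buyer.

**Theorem 4.** *Let $\ell$ be a regular loss of rank $k$.*

1. *Suppose $k\le2$. Then $p$ is free of sure arbitrage if and only if it is monotone and subadditive. It is free of expected arbitrage if and only if it is monotone, subadditive and error-convex.*
2. *Suppose $k\ge3$. Then $p$ is free of sure arbitrage if and only if it is monotone and subadditive with slack. It is free of expected arbitrage if and only if it is monotone, strictly subadditive and error-convex.*

For example, under the square loss, $p(x)=x^\alpha$ with $0\le\alpha<1$ is free of expected arbitrage in every dimension. For $\alpha=1$, this holds exactly when $d\le2$. The theorem also gives a simple repair: adding any positive fee per purchase to a monotone, subadditive, error-convex price makes it safe in every dimension.

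The dependence on $k$ comes from two lemmas.

**Lemma 5.** *Let $k\ge3$ and $x,y>0$. Version $x+y$ is matched by a strategy of each of the following forms.*

*(a) It buys $x$, and then one version $y'<y$ that depends on the first copy.*

*(b) It buys $x$, and then either $y$ or nothing. The latter has positive probability for every $\theta$.*

**Lemma 6.** *Let $k\le2$. Suppose that a strategy has $T\ge t_0$ for a constant $t_0>0$, and $R(\theta)\le\mathbb E_\theta r(T)$ for all $\theta$. Then $R(\theta)=\mathbb E_\theta r(T)$ for Lebesgue-almost every $\theta$.*

### 4.3 The Effective Price

We next measure the saving that a buyer can guarantee on all datasets at once. Define
$$p_{\rm eff}(x)=\inf\Big\{\sup_\theta\mathbb E_\theta C:\ \text{the strategy matches }x\Big\}.$$

**Theorem 7.** *Let $\ell$ be regular, and let $p$ be monotone and subadditive. Then $p_{\rm eff}=\check P\circ r$, where $\check P$ is the greatest convex minorant of the price–error curve $P$.*

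**Corollary 7.1.** *For the square loss and monotone subadditive $p$, we have $p_{\rm eff}\ge p/2$. If also $p(x)/x$ is nonincreasing, then $p_{\rm eff}\ge3p/4$. Both constants are best possible.*

*Proof.* Fix $x$. From $p(x)\le\lceil x/t\rceil p(t)$ we obtain the convex minorant $P(e)\ge p(x)/(1+xe)$. Under the extra assumption, we have the affine minorant
$$P(e)\ge p(x)\min\{1,1/(xe)\}\ge p(x)(1-xe/4).$$
Evaluate both at $e=1/x$.

For sharpness of $1/2$, take $p(x)=\lceil x\rceil$, let $x\downarrow1$, and randomize between versions $1$ and $2$. For $3/4$, take $p(x)=\min\{x,1\}$ at $x=1$, and randomize between versions $1/2$ and $t\to\infty$. □

## 5 Revenue Optimization

We use the square loss and the revenue model of [5]. There are versions $0<a_1<\dots<a_n$, with demands $b_j>0$ and valuations $0<v_1\le\dots\le v_n$. Prices $z_j=p(a_j)$ earn
$$\mathrm{Rev}(z)=\sum_jb_jz_j\mathbf 1_{z_j\le v_j}.$$
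Let $C_{EX}$ be the supremum of the revenue over prices free of expected arbitrage. Theorem 13 of [5] solves the following relaxed problem in time $O(n^2)$:
$$\max\ \mathrm{Rev}(z)\quad\text{subject to}\quad0\le z_1\le\dots\le z_n,\qquad z_1/a_1\ge\dots\ge z_n/a_n.\tag{3}$$
Call its value $C_{MBP}$. The interpolated prices used in [5] can be of the kinds attacked in Examples 1 and 2.

### 5.1 Approximating Subadditivity

For general subadditive prices, Lemma 9 of [5] bounds the loss from the relaxation by a factor of $2$. Error-convexity reduces this factor to $9/8$.

**Lemma 8.** *If $p$ is monotone, subadditive and error-convex, then $p(x)/x\le\frac98\,p(y)/y$ for all $x\ge y$. Consequently, $C_{MBP}\ge\frac89C_{EX}$.*

*Proof.* Let $j=\lfloor x/y\rfloor$ and $u=y/x$. We have $p(jy)\le jp(y)$ and $p((j+1)y)\le(j+1)p(y)$. Convexity in $1/x$ gives
$$p(x)\le p(y)\big(2j+1-j(j+1)u\big).$$
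The first claim follows from
$$u\big(2j+1-j(j+1)u\big)\le\frac{(2j+1)^2}{4j(j+1)}\le\frac98.$$

By Theorem 4, it applies to every $p$ free of expected arbitrage. Set $z_j=a_j\min_{i\le j}p(a_i)/a_i$. Then $z_j/a_j$ is nonincreasing, and
$$z_{j+1}=\min\{z_ja_{j+1}/a_j,\ p(a_{j+1})\}\ge z_j.$$
So $z$ is feasible for (3). Since $\frac89p(a_j)\le z_j\le p(a_j)$, every sale is retained at no less than $8/9$ of its price. □

### 5.2 An Algorithm for Safe Prices

Let $\kappa(u)=u$ for $0\le u\le1/2$, and $\kappa(u)=1-1/(4u)$ for $u\ge1/2$.

**Theorem 9.** *Let $z$ be optimal for (3), and let $0<\eta<1$. In every dimension, the price*
$$p(x)=\eta z_1+(1-\eta)\max_jz_j\,\kappa(x/a_j)$$
*is free of expected arbitrage. Its revenue is at least $\frac34(1-\eta)C_{MBP}\ge\frac23(1-\eta)C_{EX}$.*

*Proof.* The function $\kappa$ is increasing and concave with $\kappa(0)=0$, so it is subadditive. Also, $e\mapsto\kappa(1/e)$ is convex. Monotonicity, subadditivity and error-convexity are preserved by rescaling and by maxima. Since $z\ne0$, the constraints force $z_1>0$, and the added constant makes subadditivity strict. Theorem 4 now applies.

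The constraints also give $z_j\kappa(a_i/a_j)\le z_j\min\{1,a_i/a_j\}\le z_i$. Since $\kappa(1)=3/4$,
$$\tfrac34(1-\eta)z_i\le p(a_i)\le z_i.$$
This proves the first revenue bound, and Lemma 8 gives the second. □

## 6 Conclusion and Future Work

Monotonicity and subadditivity prevent sure savings by unbiased buyers, even adaptive ones. Preventing expected savings by all buyers requires exactly two further properties: convexity of the price–error curve and, from rank three on, strict subadditivity.

Our definitions concern buyers who want a guarantee for every $\theta\in\mathbb R^d$. Buyers with prior information, as in [16], or with a known bound on $\theta$, call for different conditions. We also leave open nonhomogeneous losses of rank two, expected savings by unbiased buyers in rank at least three, and non-Gaussian noise.

## A Missing Proofs

Throughout, $\Sigma=I$. Except in the proof of Theorem 3, we also take $d=k$, as in Section 4.1. For $t>0$, define
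$$F(u,t)=\mathbb E\,\ell(u+\sqrt tZ).$$
This function is smooth, even and convex in $u$, and nondecreasing in $t$. Differentiating the Gaussian density shows that each partial derivative is bounded by a polynomial in $|u|$, uniformly for $t$ in compact subsets of $(0,\infty)$.

The matrix $D_u^2F(0,t)$ is positive definite. To see this, fix a unit vector $v$, put $S=v\cdot Z$, and let $g(s)=\mathbb E[\ell(\sqrt tZ)\mid S=s]$. The function $g$ is even, convex and unbounded. Therefore
$$v^TD_u^2F(0,t)\,v=t^{-1}\,\mathbb E\big[(g(S)-g(1))(S^2-1)\big]>0.$$

### Proof of Theorem 3

Necessity is Lemma 1. Conversely, let $p$ be monotone and subadditive, and consider an unbiased strategy with $C<p(x_0)$ almost surely under $\theta_0$. Since $p(T)\le C$ whenever $N\geq 1$, we have $T<x_0$ almost surely under $\theta_0$.

Pad the strategy to $x_0$, and let $M$ be the weighted mean of the padded transcript. By Lemma 2, the original total precision is below $x_0$ almost surely for every $\theta$. Thus (1) gives
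$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp\big(x_0\,\theta\cdot M-x_0|\theta|^2/2\big).$$
So $M$ is sufficient. The right side has $\mathbb P_0$-mean one for every $\theta$, which identifies the moment generating function of $M$. It follows that $M\sim\mathcal N(\theta,I/x_0)$ under $\mathbb P_\theta$.

This family is complete, and both $M$ and $\mathbb E[h\mid M]$ are unbiased. Hence $\mathbb E[h\mid M]=M$. Jensen's inequality gives
$$\mathbb E_{\theta_0}\epsilon(h)\ge\mathbb E_{\theta_0}\epsilon(M).$$
By strict convexity, equality requires $h=M$ almost surely. But given the unpadded transcript, $h$ is fixed and $M$ has a density. The inequality is therefore strict, and the strategy is not an unbiased arbitrage. □

### Proof of Lemma 5

Put $x_0=x+y$, $a=x/x_0$, $t_*=(1-a)^2/y$ and $H=D_u^2F(0,1/x_0)$. For constants $b\ge1$ and $0<\eta\le1$, define
$$s(z)=\frac1{b+|z|^2},\qquad\gamma(z)=-s(z)H^{-1}z.$$
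Below, $K$ denotes constants independent of $b$, $\eta$ and $\theta$.

**(a)** Buy $x$ and receive $Y_1$. Then buy the version $y'<y$ defined by
$$(1-a)^2/y'=t_*+\eta^2s(Y_1),$$
receive $Y_2$, and output $h=aY_1+(1-a)Y_2+\eta\gamma(Y_1)$. With $W=Y_1-\theta\sim\mathcal N(0,I/x)$,
$$R(\theta)=\mathbb E\,F\big(aW+\eta\gamma(\theta+W),\ t_*+\eta^2s(\theta+W)\big).$$

We use the elementary bounds
$$s\le1/b,\qquad|\gamma|^2\le Ks,\qquad|D^2\gamma|\le Ks^{3/2},\qquad s(\theta+w)\le2(1+|w|^2)s(\theta).\tag{4}$$
Since $a^2/x+t_*=1/x_0$, we have $\mathbb EF(aW,t_*)=r(x_0)$. Taylor's theorem, (4) and the polynomial bounds on the derivatives of $F$ give
$$R(\theta)\le r(x_0)+\eta\,\mathbb E\big[\nabla_uF(aW,t_*)\cdot\gamma(\theta+W)\big]+K\eta^2s(\theta).\tag{5}$$
Again by (4),
$$|\gamma(\theta+W)-\gamma(\theta)-D\gamma(\theta)W|\le K(1+|W|)^5s(\theta)^{3/2}.$$

Evenness gives $\mathbb E\nabla_uF(aW,t_*)=0$. Gaussian integration by parts gives
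$$\mathbb E\big[W\,\nabla_uF(aW,t_*)^T\big]=\frac ax\,\mathbb E D_u^2F(aW,t_*)=\frac H{x_0}.$$
The expectation in (5) is therefore at most $\operatorname{tr}(HD\gamma(\theta))/x_0+Ks(\theta)^{3/2}$. Moreover,
$$\operatorname{tr}(HD\gamma(\theta))=-k\,s(\theta)+2|\theta|^2s(\theta)^2\le-(k-2)s(\theta).$$
Substituting in (5),
$$R(\theta)\le r(x_0)-\eta s(\theta)\Big(\frac{k-2}{x_0}-Kb^{-1/2}-K\eta\Big).$$
Fix $b$ large and $\eta$ small. Then $R(\theta)\le r(x_0)-c\,s(\theta)$ for some $c>0$ and all $\theta$.

**(b)** Use the same output, but buy $y$ in place of $y'$. The bound persists because $F$ is nondecreasing in $t$. Now modify the strategy: if $|Y_1|\le1$, then with probability $\zeta$ stop at once and output $0$. This increases the expected error by at most
$$\zeta\,\ell(\theta)\,\mathbb P_\theta(|Y_1|\le1).$$
The probability has Gaussian decay in $\theta$, while $\ell$ and $1/s$ grow polynomially. For small $\zeta>0$, the increase is thus at most $c\,s(\theta)$ for all $\theta$. □

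### Proof of Lemma 6

Let $\Gamma(\theta)=\mathbb E_\theta r(T)-R(\theta)$, so that $0\le\Gamma\le r(t_0)$. We show that $\int\Gamma=0$, following Blyth's method [1]. Constants $K,c>0$ depend only on $\ell$ and $t_0$.

**Rank one.** By (2) and the Lipschitz property of $r$,
$$\mathbb E^\tau\Gamma(\theta)\le\mathbb E^\tau[r(T)-r(T+\tau)]\le K\tau.$$
Hence $\int\Gamma(\theta)e^{-\tau\theta^2/2}d\theta\le K\sqrt\tau$. Let $\tau\downarrow0$.

**Rank two.** Put $f=F(\cdot,1)$, $H=D^2f(0)$ and $\sigma=T^{-1/2}\le\sigma_0:=t_0^{-1/2}$. By homogeneity, $r(T)=\sigma^qf(0)$.

Let $w>0$ be smooth and integrable, with $w(0)=1$ and $|D^jw|\le K_ww$ for $j=1,2,3$. Constants written $K_w$ may also depend on $w$. We first prove that
$$\int\Gamma\le K\int G,\qquad\text{where }G=\frac{|\nabla w|^2}w+|\operatorname{tr}(HD^2w)|.\tag{6}$$

*Step 1: a bound for each transcript.* Both $R$ and $r(T)$ are bounded, so (1) and Fubini's theorem give
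$$-\int w(\theta/n)\Gamma(\theta)\,d\theta=\int\sigma^qJ\,d\mu,\tag{7}$$
where
$$J=\mathbb E_Z\big[w(m+\sigma Z/n)\,(\ell(a-Z)-f(0))\big],\qquad m=\frac Mn,\quad a=\frac{h-M}\sigma.$$
Since $\log w$ is Lipschitz, for all sufficiently large $n$ the ratio $w(m+\sigma Z/n)/w(m)$ lies in $[e^{-|Z|},e^{|Z|}]$, uniformly over transcripts. Thus
$$J/w(m)\ge\mathbb E[e^{-|Z|}\ell(a-Z)]-f(0)\,\mathbb Ee^{|Z|}.$$
As $\ell$ tends to infinity, $J\ge0$ whenever $|a|>a_0$, for a constant $a_0$ depending only on $\ell$.

For $|a|\le a_0$, convexity and $H\succ0$ give $f(a)-f(0)\ge c|a|^2$. On this ball we also have
$$\mathbb E[Z(\ell(a-Z)-f(0))]=-\nabla f(a)=O(|a|),$$
$$\mathbb E[ZZ^T(\ell(a-Z)-f(0))]=D^2f(a)+(f(a)-f(0))I=H+O(|a|).$$
Expand $w(m+\sigma Z/n)$ to second order. The remainder is at most $K_ww(m)n^{-3}|Z|^3e^{|Z|}$ in absolute value. With $w$ and its derivatives evaluated at $m$, we obtain
$$J\ge cw|a|^2-K|a|\Big(\frac{|\nabla w|}n+\frac{|D^2w|}{n^2}\Big)-\frac{K|\operatorname{tr}(HD^2w)|}{n^2}-\frac{K_ww}{n^3}.$$
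Minimizing the quadratic in $|a|$ gives
$$J\ge-Kn^{-2}G(m)-K_wn^{-3}w(m).\tag{8}$$
This also holds for $|a|>a_0$, where $J\ge0$.

*Step 2: integration over transcripts.* Let $Q$ be a unit square. Integrate the identity $1=\int\varphi_T(\theta-M)\,d\mu$ over the concentric square of side $3$. This yields
$$9\ge\mu(M\in Q)\,\Pr(\sigma_0|Z|\le1),$$
so $\mu(M\in Q)\le K$.

Consequently, $n^{-2}\int G(M/n)\,d\mu$ is at most $K$ times the upper Riemann sum of $G$ with mesh $1/n$. These sums converge to $\int G$ by dominated convergence: $G$ is continuous, and its supremum on the cell containing $\theta$ is at most $K_ww(\theta)$. The same argument gives $n^{-3}\int w(M/n)\,d\mu\to0$. Now (7), (8) and Fatou's lemma prove (6).

*Step 3: the choice of $w$.* Put $u=H^{-1/2}\theta$, $s=\log(1+|u|^2)$ and $\chi(t)=e^{-t^2}$. For $\alpha>0$, take $w=\chi(\alpha s)$. This function is integrable, and $\log w$ has bounded derivatives of orders one to three. So (6) applies.

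In the coordinates $u$, the operator $\operatorname{tr}(HD^2)$ is the Laplacian $\Delta$. We have $|\nabla s|^2\le4e^{-s}$ and $\Delta s=4e^{-2s}$, and radial functions are integrated against $\pi e^s\,ds$. Hence
$$\int\Big(\frac{|\nabla_uw|^2}w+|\Delta w|\Big)du\le4\pi\alpha\Big(\int_0^\infty\frac{(\chi')^2}\chi+\int_0^\infty|\chi''|+\sup|\chi'|\Big).$$
Thus $\int\Gamma\le K\alpha$ for every $\alpha>0$. □

### Proof of Theorem 4

**Necessity.** Lemma 1 gives monotonicity and subadditivity in all cases, and error-convexity in the expected cases. Suppose now that $k\ge3$ and that $p$ is monotone and subadditive, hence positive.

If slack fails, there are $x,y$ with $p(x)+p(y')<p(x+y)$ for all $y'<y$. Then Lemma 5(a) gives a sure arbitrage. If $p(x)+p(y)=p(x+y)$ for some $x,y$, then Lemma 5(b) gives an expected arbitrage.

**Sufficiency.** In all four cases $p$ is monotone, subadditive and positive. Consider a strategy that matches $x_0$. Let $X$ be its first version, and put $V=T-X$. The variable $X$ depends only on the seed, so its law does not depend on $\theta$. With the convention $p(0)=0$,
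$$C\ge p(X)+p(V)\ge p(T).\tag{9}$$

*Sure arbitrage, $k\le2$.* If $C<p(x_0)$ almost surely, then $T<x_0$ almost surely. Pad to $x_0/2$. The new total precision $T'$ is still below $x_0$, so
$$\mathbb E_\theta r(T')>r(x_0)\ge R(\theta)\quad\text{for every }\theta.$$
This contradicts Lemma 6.

*Sure arbitrage, $k\ge3$.* Suppose again that $C<p(x_0)$ almost surely. Then $X<x_0$. For $x<x_0$, define
$$y^*(x)=\sup\big(\{0\}\cup\{y>0:p(x)+p(y)<p(x_0)\}\big).$$
This function is nonincreasing, hence Borel. Slack for the pair $(x,x_0-x)$, together with monotonicity, gives $x+y^*(x)<x_0$. By (9), $V\le y^*(X)$. Hence (2) gives
$$r(x_0)\ge\mathbb E\,r(X+y^*(X)+\tau)\quad\text{for all }\tau>0.$$
As $\tau\downarrow0$, the right side increases to $\mathbb E\,r(X+y^*(X))>r(x_0)$, a contradiction.

For the two remaining cases, assume that $\mathbb E_\theta C\le p(x_0)$ for all $\theta$. We must prove equality for all $\theta$. The curve $P$ is convex and nonincreasing on $(0,\infty)$. So $p$ is continuous on $(0,\infty)$, and a supporting line at $r(x_0)$ gives $\beta\ge0$ with
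$$p(x)+\beta r(x)\ge v:=p(x_0)+\beta r(x_0)\quad\text{for all }x>0.\tag{10}$$

*Expected arbitrage, $k\le2$.* If $\beta=0$, then $C\ge p(x_0)$ by (9) and (10), and we are done. Otherwise, choose $t_0>0$ with $\beta r(t_0)\ge v$, and pad to $t_0$. With $T'=\max\{T,t_0\}$, put
$$U=C+\beta r(T')-v.$$
Then $U\ge0$. This follows from (9) and (10) when $T\ge t_0$, and from the choice of $t_0$ otherwise. We have the identity
$$\beta\big(\mathbb E_\theta r(T')-R(\theta)\big)=\mathbb E_\theta U+\big(p(x_0)-\mathbb E_\theta C\big)+\beta\big(r(x_0)-R(\theta)\big).$$
All three terms on the right are nonnegative. By Lemma 6, they vanish for almost every $\theta$.

Since the laws $\mathbb P_\theta$ share their null sets, $U=0$ almost surely for every $\theta$. In particular, $C\le v$ almost surely. Continuity in total variation now shows that $\mathbb E_\theta C$ is continuous in $\theta$. It equals $p(x_0)$ almost everywhere, and therefore everywhere.

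*Expected arbitrage, $k\ge3$.* We show that the first purchase already exhausts the expected budget. Set $r(\infty)=0$ and $p(\infty)=\lim_{x\to\infty}p(x)$. Then $p$ is lower semicontinuous and subadditive on $[0,\infty]$, and (10) also holds at $x=\infty$.

Consider the law of $(X,V)$ under the prior $\mathcal N(0,I/\tau)$. Its first marginal does not depend on $\tau$, so these laws are tight on $(0,\infty)\times[0,\infty]$. Along a sequence $\tau\downarrow0$, they converge weakly to the law of a pair $(X_*,V_*)$, where $X_*$ has the law of $X$. By (9) and lower semicontinuity,
$$\mathbb E[p(X_*)+p(V_*)]\le p(x_0).\tag{11}$$

Fix $\tau'>0$. For $\tau\le\tau'$, (2) gives $\mathbb E^\tau r(X+V+\tau')\le r(x_0)$. The integrand is bounded and continuous. Passing to the weak limit and then letting $\tau'\downarrow0$, we obtain
$$\mathbb E\,r(X_*+V_*)\le r(x_0).\tag{12}$$
By (10) and (12), $\mathbb E\,p(X_*+V_*)\ge p(x_0)$. Together with (11) and subadditivity, this forces
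$$p(X_*+V_*)=p(X_*)+p(V_*)<\infty\quad\text{almost surely}.$$
Strict subadditivity excludes $0<V_*<\infty$, and $p(X_*)>0$ excludes $V_*=\infty$. Hence $V_*=0$ almost surely, and $\mathbb E\,p(X)=\mathbb E\,p(X_*)\ge p(x_0)$. For every $\theta$, we conclude that
$$\mathbb E_\theta C\ge\mathbb E\,p(X)\ge p(x_0).\qquad\square$$

### Proof of Theorem 7

On an interval, $\check P(e)$ is the infimum of the mean of $P$ over distributions with mean $e$ and at most two support points. Lotteries between two versions therefore give $p_{\rm eff}\le\check P\circ r$.

For the converse, $\check P$ is convex and satisfies $0\le\check P\le P$. It is thus bounded at infinity, and so is nonincreasing. A supporting line at $r(x_0)$ gives $\beta\ge0$ with
$$p(x)+\beta r(x)\ge v:=\check P(r(x_0))+\beta r(x_0)\quad\text{for all }x>0.$$
Consider a strategy that matches $x_0$. If $\beta=0$, then $C\ge p(T)\ge v$, as required.

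Otherwise, choose $t_0$ with $\beta r(t_0)\ge v$, and put $T'=\max\{T,t_0\}$. As before, $C+\beta r(T')\ge v$. If $K$ is a Lipschitz constant of $r$ on $[t_0,\infty)$, then
$$r(T+\tau)\ge r(T'+\tau)\ge r(T')-K\tau.$$
By (2),
$$\sup_\theta\mathbb E_\theta C+\beta r(x_0)\ge\mathbb E^\tau[C+\beta r(T+\tau)]\ge v-\beta K\tau.$$
Letting $\tau\downarrow0$ gives $\sup_\theta\mathbb E_\theta C\ge\check P(r(x_0))$. □
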